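# Support Vector Regression at Every Sample Size and at Its Feasibility Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sifaou, Kammoun and Alouini found the feasibility threshold and the limiting risk of support vector regression for isotropic Gaussian features when $n/p\to\delta$. We replace these limits by finite-sample statements that allow any ratio $n/p$ and any covariance. The risk is determined up to a relative error of order $d^{-1/2}$, where $d$ is the effective dimension, with explicit condition numbers. At the feasibility threshold, which their theorems exclude, the risk behaves differently: for log-concave noise it obeys a square-root law and has non-Gaussian fluctuations of order $p^{-1/4}$. We also determine the risk of Chebyshev regression up to a factor $1+O(p^{-1/2})$, uniformly over $n\ge 2p$. Finally, we prove that the optimally tuned risk curve decreases with $n$ for log-concave noise, and that this can fail for heavy tails.

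## I. Introduction

**Motivation.** Hard support vector regression (H-SVR) returns the shortest linear predictor whose residuals are all at most $\epsilon$. The soft version (S-SVR) penalizes larger residuals instead of forbidding them. For isotropic Gaussian features and $n/p\to\delta$, Sifaou, Kammoun and Alouini [1] showed that the H-SVR is feasible below a threshold $\delta_\star$, and they computed the limiting risk of both estimators.

Those theorems give no error bound. They do not cover $n\gg p$, where the risk often vanishes and only a relative approximation is informative. They also say nothing at $\delta=\delta_\star$. In addition, the observation in [1] that tuning makes more data helpful rests on numerical evidence.

**Contributions.**

1. For every fixed noise vector, we locate the feasibility transition at a dimension $p_\star\pm O(\sqrt{p_\star}+1)$, with absolute constants (Theorem 1).
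2. We bound the relative error of a deterministic risk formula for the H-SVR and the S-SVR, for all $n$, $p$ and covariances (Theorem 2).
3. For log-concave noise and any $n\geq 2p$, we describe the threshold itself: the risk at the smallest feasible $\epsilon$, the law of that $\epsilon$, and the risk inside the critical window (Theorem 3).
4. We prove the monotonicity observed in [1] for log-concave noise, and disprove it for the H-SVR with Student noise (Theorem 4).

**Related works.** The analysis in [1] uses the convex Gaussian min-max theorem (CGMT) [2]–[4]. Finite-sample versions with correlated features appear in [5], [6]. They estimate the optimal value to order $n^{-1/2}$ and lose a square root in passing to the minimizer. Non-Gaussian features are treated in [7], [8]. These works concern the proportional regime. Canatar and Chung [9] study SVR by statistical mechanics, and Li and Wei [10] obtain rates near $n^{-1/2}$ for message-passing iterates in sparse and robust regression. Our fixed-point equations are of the known type; the new part is their accuracy and range of validity.

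Relative approximations outside the proportional regime are known for the squared loss: see Han [11] for constrained least squares and Cheng and Montanari [12] for ridge regression. Theorem 1 builds on the kinematic bound of [13], and Gaussian profiles for conic transitions go back to [14]. Chebyshev regression was analyzed for fixed $p$ by Knight [15], and up to logarithmic factors for uniform noise by Yi and Neykov [16]. Monotonicity under tuning was proved for isotropic ridge regression in [17].

## II. Problem formulation

We observe $y_i=\beta^Tx_i+\xi_i$ for $i\le n$, with $x_i\in\mathbb R^p$. For $\epsilon\ge0$ and $C\in(0,\infty]$, let
$$\hat w=\arg\min_w\ \tfrac12\|w\|^2+\frac Cp\sum_{i=1}^n\big(|y_i-w^Tx_i|-\epsilon\big)_+ .\tag{1}$$
Finite $C$ gives the S-SVR. The value $C=\infty$ stands for the H-SVR, with constraints $|y_i-w^Tx_i|\le\epsilon$. The H-SVR is feasible exactly when
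$$\epsilon\ge\hat\epsilon:=\min_w\max_i|y_i-w^Tx_i|.$$
A minimizer $\hat w_\infty$ of the last problem is a *Chebyshev estimator*.

**Prediction risk.** With $\Sigma$ the feature covariance, the risk is $\mathcal R(w)=\|\Sigma^{1/2}(w-\beta)\|^2$.

Throughout, $\boldsymbol\xi=(\xi_i)_{i\le n}$, and $G\sim\mathcal N(0,1)$ is independent of the noise. Unless stated otherwise, $M$ and $c$ are positive absolute constants that may change from line to line. *Log-concave noise* means noise with an even log-concave density.

## III. Main results

**Assumption 1.** The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and $\beta\ne0$. The $\xi_i$ are i.i.d. copies of a variable $\xi$ with $\mathbb E\xi^2<\infty$, independent of the features.

### A. Feasibility of the hard SVR

If $\|\boldsymbol\xi\|_\infty\le\epsilon$, then $w=\beta$ is feasible. The first theorem covers all other noise vectors.

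**Theorem 1 (Feasibility).** *Condition on $\boldsymbol\xi$, suppose $\|\boldsymbol\xi\|_\infty>\epsilon$, and set*
$$p_\star=\inf_{t\ge0}\sum_{i=1}^n\mathbb E_G\big(|G+t\xi_i|-t\epsilon\big)_+^2 .$$
*If $p\ge p_\star$, the H-SVR is infeasible with probability at most $M\exp(-c(\sqrt p-\sqrt{p_\star})^2)$. If $p\le p_\star$, it is feasible with at most this probability.*

The population version of $p_\star$ is $n/\delta_\star$, where $1/\delta_\star=\inf_{t\ge0}\mathbb E(|G+t\xi|-t\epsilon)_+^2$ as in [1].

### B. Risk of the hard and soft SVR

For unknowns $R,\lambda>0$, put
$$A=\Sigma(\Sigma+\lambda I)^{-1},\qquad d=\operatorname{tr}A,\qquad T=C\lambda d/p,\qquad Z=\sqrt R\,G+\xi,$$
$$\psi(z)=\operatorname{sign}(z)\min\{(|z|-\epsilon)_+,T\},\qquad m=\frac nd\,\mathbb E\psi(Z)^2 .$$
The predicted risk $R$ is defined by the system
$$n\,\mathbb P(\epsilon<|Z|<\epsilon+T)=d,\qquad R=\|(I-A)\Sigma^{1/2}\beta\|^2+\frac md\operatorname{tr}A^2 .\tag{2}$$
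For $\Sigma=I$, these are the stationarity equations of the scalar programs in [1].

**Lemma 1.** *System (2) has at most one solution. For $C=\infty$, it has one if and only if $n/p<\delta_\star$. For $C<\infty$, it has one whenever $\mathbb P(|\xi|=\epsilon)=0$.*

The error bound involves two scale-free condition numbers. To define them, pass to *normalized units*: divide $\beta,\xi,\epsilon,T$ by $\sqrt R$ and $m$ by $R$, so that $R=1$. Let $h\sim\mathcal N(0,I_p)$ and
$$s=\sqrt{m/d},\qquad \mu=(I-A)\Sigma^{1/2}\beta,\qquad v_0=\mu+sAh .$$
The first number is $\omega=\omega_1+\omega_2\in(0,2m]$, where
$$\omega_1=\min_{k\in\mathbb R}\mathbb E\|A^{1/2}(sh-kv_0)\|^2,\qquad \omega_2=\frac nd\,T^2\,\mathbb P(|Z|>\epsilon+2T),$$
with $\omega_2=0$ if $T=\infty$.

Next, write $\mathbb E_*$ for expectation given $\epsilon<|Z|<\epsilon+T$. Abbreviate $\psi=\psi(Z)$, and let $\varphi(w)=\min\{w,T-w,1\}/\min\{T,1\}$. The second number is any $K\ge2$ such that
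$$\frac1K\le m\le K,\qquad \frac nd\mathbb E\psi^4\le K,\qquad \mathbb E_*e^{G^2/K}\le K,\qquad \min_{k\in\mathbb R}\mathbb E_*\big[\varphi(|\psi|)\,|G-k\psi|\big]\ge\frac1K .\tag{3}$$
Such a $K$ exists whenever $\mathbb E\psi^4<\infty$, unless both $\xi$ and $\epsilon$ vanish.

**Theorem 2 (Risk of the H-SVR and the S-SVR).** *Under Assumption 1, let $(R,\lambda)$ solve (2) and let $K$ satisfy (3). For every $t>0$,*
$$\mathbb P\left[\text{(1) is infeasible, or }\ \Big|\frac{\mathcal R(\hat w)}R-1\Big|>t\right]\le\frac{K^M}{d}\left(\frac1{\omega^2}+\frac1{\omega t^2}\right).$$
*For log-concave noise of variance $\sigma^2$, one can take $K=\chi^M$, where in the original units*
$$\chi=\frac mR+\frac Rm+\frac R{\sigma^2+\epsilon^2}.$$

**Remark 1 (The proportional regime).** For $\Sigma=I$, the quantities $R,K,\omega,d/p$ depend on $(n,p,\beta)$ only through $n/p$ and $\|\beta\|$. With these fixed, the risk formulas of [1] therefore hold with error $O_P(p^{-1/2})$, without symmetry of the noise. Already for the H-SVR with $\epsilon=0$, the risk fluctuates with $\|\boldsymbol\xi\|^2/n$. So this rate cannot be improved in general, and it requires a fourth moment.

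**Remark 2 (No dependence on $n/p$).** Consider the H-SVR with $\Sigma=I$, log-concave noise and $n\ge2p$. Let $\varpi=\|\mu\|^2$ be the share of the risk due to bias. Then $m/R=(1-\varpi)p/d$ and $\omega=\varpi(1-\varpi)p/d$. Also $\epsilon^2\ge0.45R$, because $\mathbb P(\sqrt R|G|>\epsilon)\le\mathbb P(|Z|>\epsilon)\le\frac12$. Thus $\varpi$ and $d/p$ control all the constants, however large $n$ is.

### C. The hard SVR at the threshold

Theorem 2 is informative while $\omega\gg d^{-1/2}$, and $\omega$ vanishes at the threshold. There we use the $\lambda=0$ version of (2), with $T=\infty$:
$$n\,\mathbb P(|Z|>\epsilon_c)=p,\qquad n\,\mathbb E(|Z|-\epsilon_c)_+^2=pR_c,\qquad Z=\sqrt{R_c}\,G+\xi .\tag{4}$$
These equations say that $\delta_\star=n/p$ when $\epsilon=\epsilon_c$. In units where $R_c=1$, define
$$m_1=\mathbb E_*|\psi|,\qquad m_4=\mathbb E_*\psi^4,\qquad H=\mathbb E_*(G-\psi)^2 .$$

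**Theorem 3 (Behavior at the threshold).** *Let Assumption 1 hold with log-concave noise and $n\ge2p$. Then (4) has a solution $(R_c,\epsilon_c)$, and $m_1$, $H$ and $m_4-2-p/n$ lie in $[c,M]$. Moreover:*

*(i) The Chebyshev estimator satisfies*
$$\mathbb E\min\big\{1,(\mathcal R(\hat w_\infty)/R_c-1)^2\big\}\le M/p.$$

*(ii) Along any sequence of such problems with $p\to\infty$,*
$$\frac{2m_1\sqrt p\,(\hat\epsilon-\epsilon_c)}{\sqrt{R_c\,(m_4-2-p/n)}}\ \Rightarrow\ \mathcal N(0,1).$$

*(iii) Suppose also that $\Sigma=I$, $\|\beta\|^2=O(R_c)$ and $\epsilon=\epsilon_c+O(\sqrt{R_c/p})$. On the event $\epsilon\ge\hat\epsilon$, the H-SVR satisfies*
$$\frac{\mathcal R(\hat w)}{R_c}=1-\left(\frac{8m_1(\epsilon-\hat\epsilon)/\sqrt{R_c}}{H+H^2\|\beta\|^2/R_c}\right)^{1/2}+o_P(p^{-1/4}).$$

**Remark 3 (The case $\delta=\delta_\star$).** Let $\Sigma=I$, and fix the noise law, $\|\beta\|$ and $n/p=\delta_\star\ge2$. The H-SVR is then feasible with probability tending to $1/2$. Given feasibility, $p^{1/4}(R_c-\mathcal R(\hat w))$ converges in law to a positive multiple of $|G|^{1/2}$. In particular, the dependence on $\omega$ in Theorem 2 cannot be removed.

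### D. Optimal tuning

Fix $p,\Sigma,\beta,C$, and write $R(n,\epsilon)$ for the solution of (2) when it exists.

**Theorem 4 (Effect of more samples).**

*(i) Let the noise be log-concave and $C\in(0,\infty]$. If $R(n,\epsilon)$ exists and $n'>n$, then $R(n',\epsilon')<R(n,\epsilon)$ for some $\epsilon'$. Hence the risk curve is nonincreasing in $n$ after optimizing over $\epsilon$, or over $(\epsilon,C)$.*

*(ii) Let $C=\infty$, $\Sigma=I$ and $\mathbb E\xi^2<\|\beta\|^2$. Suppose $\mathbb P(|\xi|>t)$ is regularly varying, as for Student noise. Then $\inf_\epsilon R(n,\epsilon)<\|\beta\|^2$ for small $n/p$, but $\inf_\epsilon R(n,\epsilon)\ge\|\beta\|^2$ for large $n/p$.*

## IV. Illustration

In these examples $p\to\infty$ and $n/p\to\infty$, at arbitrary relative speeds.

### A. H-SVR at the smallest feasible tube

**Gaussian noise.** Define $z$ by $\mathbb P(|G|>z)=p/n$, and let $k=\mathbb E[(G-z)^2\mid G>z]$. Then (4) gives $R_c=\sigma^2k/(1-k)$. Since $k\sim2/z^2$,
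$$\mathcal R(\hat w_\infty)=(1+o_P(1))\,\sigma^2/\log(n/p).$$

**Uniform noise on $[-1,1]$.** Put $r=\sqrt{R_c}$, $t=(1-\epsilon_c)/r$ and $I_j(t)=\mathbb E(G+t)_+^j$. System (4) becomes
$$r\,[I_1(t)-I_1(t-2/r)]=\frac r3\,[I_3(t)-I_3(t-2/r)]=\frac pn .$$
Given $Z=\epsilon_c$ we have $G\ge-t$, so Lemma 3(a) below gives $t\ge-\sqrt2$. The first equation then forces $r\to0$, and $t-2/r\le-1/r\to-\infty$. Hence $I_3(t)-3I_1(t)\to0$.

The function $I_3-3I_1$ vanishes at $-\infty$ and has derivative $3tI_1(t)$. It therefore has a single zero $t_*\approx0.639$, and $t\to t_*$. Theorem 3 gives
$$\|\Sigma^{1/2}(\hat w_\infty-\beta)\|=\frac{1+o_P(1)}{I_1(t_*)}\,\frac pn,\qquad \frac1{I_1(t_*)}\approx1.25 .$$
For $\Sigma=I$, the bounds in [16, Example 2.10] place this error between the orders $p/(n\log^{3/2}n)$ and $p\log p/n$.

### B. S-SVR

Take $\Sigma=I$ and Gaussian noise, with $\sigma,\|\beta\|,\epsilon$ and $C<\infty$ fixed. We have $T\le C$, and $m\le T^2/\mathbb P(|Z|<T)$ by Lemma 3(a), so $R$ stays bounded. Then (2) gives $T\asymp m\sim R\asymp p/n$. Consequently $\chi\to2$ and $\omega_2\to1$, and Theorem 2 yields $\mathcal R(\hat w)=R\,(1+O_P(p^{-1/2}))$.

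## V. Conclusion

The formulas of [1] extend, with relative error bounds, to arbitrary sample sizes and covariances. At the feasibility threshold, the fluctuation exponent of the risk changes from $1/2$ to $1/4$. Our proofs need Gaussian features, and Theorem 4 concerns the deterministic curve $R$ rather than the finite-sample expected risk. We leave both extensions open.

## Appendix A. A second-order CGMT framework

Let $\Gamma\in\mathbb R^{n\times p}$, $g\in\mathbb R^n$, $h\in\mathbb R^p$ and $g_0\in\mathbb R$ have independent standard normal entries, independent of $\boldsymbol\xi$. Gordon's theorem [2], [3] states that, for compact $\mathcal V,\mathcal U$ and continuous $F$, the variable
$$\min_{v\in\mathcal V}\max_{u\in\mathcal U}\big[u^T\Gamma v+g_0\|u\|\|v\|+F(v,u)\big]$$
stochastically dominates $\min_v\max_u\mathcal A(v,u)$, where
$$\mathcal A(v,u)=\|v\|\,g^Tu-\|u\|\,h^Tv+F(v,u).$$
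Changing signs and exchanging $u$ and $v$ gives the reverse domination for $\max_u\min_v$. We call $u^T\Gamma v+F$ the primary objective (PO) and $\mathcal A$ the auxiliary objective (AO).

The usual CGMT removes $g_0$ at the cost of a factor two in probability. We keep it, so that the leading fluctuation $Y$ cancels between the upper and lower comparisons. Given $s>0$, write
$$a=a(v)=\|v\|-1,\qquad b=b(u)=\|u\|/s-1 .$$

**Lemma 2.** *Let $\mathcal V=\{\|v\|\le2\}$, and let $\mathcal U\subset\{\|u\|\le2s\}$ be compact and convex. Let $F$ be continuous and convex-concave, possibly depending on $\boldsymbol\xi$. Let $(\hat v,\hat u)$ be a measurable choice of saddle point of the PO, with value $\Phi$. Fix $\nu\in(0,1]$, $|a_0|\le1$, and continuous functions $J_1,J_2$ with values in $[0,1]$. Suppose that random variables $Y$ and $\Xi\ge0$ satisfy, on an event $\Omega$,*
$$\min_v\max_u\,[\mathcal A-\nu b^2-J_1(v)]\ge Y-\Xi,\qquad \max_u\min_v\,[\mathcal A+(a-a_0)^2+J_2(u)]\le Y+\Xi .\tag{5}$$
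*Then*
$$\mathbb E[J_1(\hat v)+J_2(\hat u)]\le M\eta,\qquad \eta:=s^2/\nu+\mathbb E\Xi+\mathbb P(\Omega^c)+\mathbb P(|Y|>1).$$

*Proof.* Apply Gordon's theorem, given $\boldsymbol\xi$, to the two penalized objectives in (5). On the primary side, insert $\hat v$ in the first and $\hat u$ in the second, and optimize the remaining quadratic in $b$ or $a$. This shows that
$$\Phi_-=\Phi-J_1(\hat v)+g_0s\|\hat v\|+g_0^2s^2/\nu$$
stochastically dominates the first left side in (5), and that
$$\Phi_+=\Phi+J_2(\hat u)+g_0(1+a_0)\|\hat u\|-g_0^2s^2$$
is dominated by the second. Hence $\mathbb E\tanh\Phi_+-\mathbb E\tanh\Phi_-\le2\mathbb E\Xi+2\mathbb P(\Omega^c)$.

The variable $g_0$ is centered and independent of $(\Phi,\hat v,\hat u)$. By Taylor's formula, deleting the $g_0$ terms changes these expectations by $O(s^2/\nu)$. Thus
$$\mathbb E\big[\tanh(\Phi+J_2(\hat u))-\tanh(\Phi-J_1(\hat v))\big]\le M\eta .$$
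The integrand is nonnegative, and it is at least $c(J_1+J_2)$ when $|\Phi|\le3$. Finally, the two dominations bound $\mathbb P(\Phi_+>2)$ and $\mathbb P(\Phi_-<-2)$ by $\eta$. Markov's inequality for the $g_0$ terms then gives $\mathbb P(|\Phi|>3)\le M\eta$. ∎

## Appendix B. Proof of Theorem 1

Since $p_\star\le n$, the case $p\ge n$ is trivial. Let $\mathcal K=[-\epsilon,\epsilon]^n-\boldsymbol\xi$. This compact convex set omits $0$, so $\mathcal C=\bigcup_{t\ge0}t\mathcal K$ is a closed convex cone. Feasibility means that the range of the design, a uniformly random $p$-dimensional subspace, meets $\mathcal C\setminus\{0\}$.

Put $k=\mathbb E\operatorname{dist}(g,\mathcal C)^2$. By [13, Theorem 7.1], this event has probability at most $4\exp(-\tau^2/(8(k+\tau)))$ if $p\le k-\tau$. Its complement obeys the same bound if $p\ge k+\tau$. This proves the theorem with $k$ in place of $p_\star$, so it remains to show that $0\le\sqrt{p_\star}-\sqrt k\le M$.

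The function $f(t)=\operatorname{dist}(g,t\mathcal K)$ is convex in $t\ge0$ and 1-Lipschitz in $g$. We have $p_\star=\inf_t\mathbb Ef(t)^2\ge k$. The mean $\bar f=\mathbb Ef$ is convex and coercive; let $f_0=\bar f(t_0)$ be its minimum. By the Poincaré inequality, $\sqrt{p_\star}\le f_0+1$.

For $\tau>0$, let $[t_-,t_+]=\{\bar f\le f_0+2\tau\}$. With probability at least $1-8e^{-\tau^2/2}$, we have $|f-\bar f|\le\tau$ at $t_0$, at $t_\pm$ and at the midpoint of the interval. On this event $f\le f_0+3\tau$ on the interval. Convexity and reflection about the midpoint then give $f\ge f_0-5\tau$ there.

Moreover $f(t_+)\ge f(t_0)$, and $f(t_-)\ge f(t_0)$ unless $t_-=0$. By convexity, the lower bound extends to all $t\ge0$. Integrating over $\tau$ gives $\sqrt k\ge\mathbb E\min f\ge f_0-M$. ∎

## Appendix C. Proof of Theorem 2

The assertion about log-concave noise is Lemma 3(b). We work in normalized units. In this appendix all constants, including those implicit in $\lesssim$ and $O(\cdot)$, lie between fixed powers of $K$.

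**Identification of the PO.** Substitute $v=\Sigma^{1/2}(\beta-w)$, with $w$ also normalized, and multiply (1) by $\lambda/R$. The problem becomes the min-max of $u^T\Gamma v+F(v,u)$ over $v\in\mathbb R^p$ and the box $\|u\|_\infty\le T/d$, where
$$F(v,u)=\rho(v)+u^T\boldsymbol\xi-\epsilon\|u\|_1,\qquad \rho(v)=\tfrac\lambda2\|\Sigma^{-1/2}v-\beta\|^2 .$$
Let $\mathcal U$ be the part of the box where $\|u\|\le2s$.

**Simplification of the AO.** Put $\mathbf Z=g+\boldsymbol\xi$ and $\boldsymbol\psi=(\psi_i)=\psi(\mathbf Z)$. Define
$$\mathcal E(u)=u^T\mathbf Z-\epsilon\|u\|_1-\tfrac d2\|u\|^2,\qquad \mathcal F(v)=\rho(v)-s\,h^Tv+\tfrac12\|v\|^2 .$$
The maximizer of $\mathcal E$ on the box is $u_0=\boldsymbol\psi/d$. The function $\mathcal F$ has Hessian $A^{-1}$ and minimizer $v_0$. Set
$$\mathcal D(u)=\mathcal E(u_0)-\mathcal E(u),\qquad P=\|A^{-1/2}(v-v_0)\|,\qquad Y=\mathcal E(u_0)+\mathcal F(v_0)+\tfrac{m-1}2 .$$
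Since $d\|u\|^2=m(1+b)^2$, we have the exact identity
$$\mathcal A-Y=\tfrac12P^2-\mathcal D(u)-\tfrac12a^2+\tfrac m2b^2+a(g^Tu-1)-b(s\,h^Tv-m).\tag{6}$$
The gradient of $Y$ in $(g,h)$ is $(u_0,-sv_0)$, so $\mathbb E\operatorname{Var}(Y\mid\boldsymbol\xi)\le2s^2$. After subtracting $\mathbb E[Y\mid\boldsymbol\xi]$ from both $F$ and $Y$, we may assume that $\mathbb P(|Y|>1)\lesssim1/d$.

**Two test directions.** Let $k_U$ attain the minimum in (3), and define
$$U_i=\min\{|\psi_i|,T-|\psi_i|,1\}\operatorname{sign}(g_i-k_U\psi_i).$$
At ties, choose the signs in $[-1,1]$ so that the optimality condition for $k_U$ reads $\mathbb EU_i\psi_i=0$. Then $\mathbb Eg^TU/d\ge\min\{T,1\}/K$.

Let $c_2$ be a small constant, fixed later, and put $V=A(sh-k_Vv_0)$. If $\mathbb Ev_0^TAv_0\ge c_2^2$, let $k_V$ attain the minimum defining $\omega_1$. Then $|k_V|\le\sqrt m/c_2$ and $\mathbb Ev_0^TV=0$. Otherwise take $k_V=0$. In both cases, using Cauchy–Schwarz in the second,
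$$\omega':=\mathbb EV^TA^{-1}V=\mathbb E\,s\,h^TV\in[\omega_1,m],\qquad |\mathbb Ev_0^TV|\le\sqrt K\,c_2\,\omega' .\tag{7}$$

**Fluctuations.** Let $S=\{i:|Z_i|>\epsilon+2T\}$, $t_0=1/(8K)$ and
$$Q_j(t)=\frac1d\sum_ig_i^j\,\psi'(Z_i+tg_i).$$
A change of Gaussian scale gives
$$\mathbb EQ_j(t)=(1+t)^{-j-1}\,\mathbb E_*\Big[G^j\exp\big(\tfrac12G^2(1-(1+t)^{-2})\big)\Big].$$
By (3), this function and its derivative are $O(1)$ for $|t|\le t_0$ and $j\le4$.

Let $\Delta$ be the sum of $\int_{-t_0}^{t_0}|Q_j-\mathbb EQ_j|\,dt$ for $j=0,2$ and of the absolute deviations from their means of
$$d\|u_0\|^2,\quad g^Tu_0,\quad \|U\|^2/d,\quad g^TU/d,\quad \boldsymbol\psi^TU/d,\quad T^2|S|/d,$$
$$\|v_0\|^2,\quad s\,h^Tv_0,\quad s^2h^TAh,\quad s\,h^TV,\quad v_0^TV,\quad V^TA^{-1}V .$$
Terms involving $S$ are omitted if $T=\infty$. By (2) and Gaussian integration by parts,
$$\mathbb Eg^Tu_0=\mathbb E\|v_0\|^2=1,\qquad \mathbb E\,d\|u_0\|^2=\mathbb E\,s\,h^Tv_0=m .$$

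The $Q_j$ and the variables in the first row are sums of independent terms. Their variances are $O(1/d)$, by (3) and the integration-by-parts bound $\mathbb EG^2\psi^2\le2\mathbb E\psi^2+4\mathbb E\psi'$. Apart from the term $s\,h^T\mu$, whose variance is at most $s^2$, the second row consists of inner products of affine functions of $h$. These functions have $L^2$ norm $O(1)$ and Lipschitz constant $O(s)$, so the Poincaré inequality again gives variance $O(1/d)$. Hence $\mathbb E\Delta^2\lesssim1/d$.

We now work on $\Omega=\{\Delta\le c\}$, with $c$ chosen last. The vector $\tilde u_t=\psi(\mathbf Z+tg)/d$ maximizes $\mathcal E(u)+t\,g^Tu$ on the box. For $|t|\le t_0$,
$$g^T(\tilde u_t-u_0)=\int_0^tQ_2=t\,\mathbb E_*G^2+O(t^2+\Delta).\tag{8}$$
By the maximizing property, every $u$ in the box therefore satisfies
$$t\,g^T(u-u_0)-\mathcal D(u)+\mathcal D(\tilde u_t)\lesssim t^2+|t|\Delta .\tag{9}$$

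**Lower bound for the AO.** We have $P\ge\|v-v_0\|\ge|a|-\Delta$ and $|s\,h^Tv-m|\lesssim\Delta+P$. Completing the square in $P$ in (6) gives
$$\mathcal A-Y\ge a(g^Tu-1)-\mathcal D(u)-O\big((|a|+|b|)(\Delta+|b|)\big).\tag{10}$$
Given $v\in\mathcal V$, put $t=c_1a$ for a small constant $c_1$. We distinguish two cases, according to a small constant $T_0\le1$.

*First case: $T\le T_0$.* Take $u=\tilde u_t$. Inequality (9) at $u_0$ gives $\mathcal D(\tilde u_t)\lesssim t^2+|t|\Delta$. The derivative of $d\|\tilde u_t\|^2$ is at most $T(Q_0+Q_2)$ in absolute value, so $|b|\lesssim\Delta+T|t|$. By (8) and (10),
$$\mathcal A-b^2-Y\ge c_1a^2\big(\mathbb E_*G^2-O(c_1+T_0)\big)-O(|a|\Delta+\Delta^2).$$
Taking $k=0$ in (3) shows that $\mathbb E_*G^2\ge K^{-2}$. Fix $T_0$ small enough for this term to dominate.

*Second case: $T>T_0$.* Take $u=u_0+tU/d$. No coordinate changes sign or leaves the box, so $\mathcal D(u)=t^2\|U\|^2/(2d)\lesssim t^2$. Also $|b|\lesssim\Delta+t^2$, because $\mathbb E\boldsymbol\psi^TU=0$. Therefore
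$$\mathcal A-b^2-Y\ge c_1a^2\big(T_0/K-O(c_1)\big)-O(|a|\Delta+\Delta^2).$$

In both cases, for small $c_1$, we have $u\in\mathcal U$ and
$$\min_v\max_u\,[\mathcal A-b^2-ca^2]\ge Y-O(\Delta^2).\tag{11}$$

**Upper bound for the AO.** Fix $u\in\mathcal U$. Let $z=du$ and $\varrho=\|z\|/\|\boldsymbol\psi\|$, so that $\varrho=1+b+O(\Delta)\le3$. A coordinatewise computation gives
$$d\,\mathcal D(u)\ge\tfrac12\|z-\boldsymbol\psi\|^2+T\sum_{i\in S}|z_i-\psi_i| .$$
From $\varrho\|z-\boldsymbol\psi\|^2=\varrho(\varrho-1)^2\|\boldsymbol\psi\|^2+\|z-\varrho\boldsymbol\psi\|^2$ we get
$$\|z-\boldsymbol\psi\|^2\ge(\varrho-1)^2\|\boldsymbol\psi\|^2+\tfrac13\|z-\varrho\boldsymbol\psi\|^2 .$$
For $i\in S$, one of $|z_i-\psi_i|$ and $|z_i-\varrho\psi_i|$ is at least $|\varrho-1|T/2$. Combining these facts,
$$\mathcal D(u)\ge\big(\tfrac m2+\tfrac{\omega_2}{24}\big)b^2-O(|b|\Delta+\Delta^2).\tag{12}$$

Suppose $0<|a|\le t_0/2$, and set $\alpha=|a|/(|a|+t_0|b|/2)$. Multiply (9), taken at $t=a/\alpha$, by $\alpha$, and apply (12) to $(1-\alpha)\mathcal D(u)$. Since $a^2/\alpha+\alpha b^2\lesssim|a|(|a|+|b|)$, identity (6) yields
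$$\mathcal A-Y\le\tfrac12P^2-b(s\,h^Tv-m)-\tfrac{\omega_2}{24}b^2+O\big((|a|+|b|)(\Delta+|a|)+\Delta^2\big).\tag{13}$$
For $a=0$, this follows directly from (12).

Now take $v=v_0+c_2bV$. By (7), $|a|\le|\|v\|^2-1|\lesssim\Delta+c_2^2\omega'|b|$. So $v\in\mathcal V$ and (13) applies, giving
$$\mathcal A+a^2-Y\le-\Big(c_2\omega'-O(c_2^2\omega')+\tfrac{\omega_2}{24}\Big)b^2+O(|b|\Delta+\Delta^2).$$
The implicit constants here do not depend on $c_2$. Fixing $c_2$ small, we obtain
$$\max_u\min_v\,[\mathcal A+a^2+c\,\omega b^2]\le Y+O(\Delta^2/\omega).\tag{14}$$

**Concluding.** By (11), (14) and Lemma 2,
$$\mathbb E\big[a(\hat v)^2+\omega\,b(\hat u)^2\big]\lesssim\frac1{d\omega}.$$
Thus $\|\hat v\|<2$ and $\|\hat u\|<2s$, except with probability $O(1/(d\omega^2))$. When both norm constraints are slack, convexity makes $(\hat v,\hat u)$ a saddle point of the unrestricted problem. Then (1) is feasible and $|\mathcal R(\hat w)/R-1|=|\|\hat v\|^2-1|\le3|a(\hat v)|$. Markov's inequality finishes the proof. ∎

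## Appendix D. Proof of Theorem 3

**Preliminaries.** For each $R>0$, choose $\epsilon$ to solve the first equation of (4). The ratio $\mathbb E_*\psi^2/R$ is continuous in $R$ and tends to $\infty$ as $R\downarrow0$. As $R\to\infty$, it tends to $\mathbb E[(G-z)^2\mid G>z]<1$, where $\mathbb P(|G|>z)=p/n$. So (4) has a solution.

Normalize $R_c=1$. Then $m=1$, $d=p$, $s=p^{-1/2}$, and $\epsilon_c^2\ge0.45$ as in Remark 2. By Lemma 3, (3) holds with an absolute $K$, so all constants below are absolute. In particular $m_1\asymp1$ and $H\asymp1$. Also $H=\mathbb E_*G^2-1$, because $\mathbb E_*G\psi=\mathbb E_*\psi^2=1$.

Under $\mathbb E_*$, the density of $|\psi|$ divided by the half-normal density is log-convex, by Lemma 3(a). The two laws have the same second moment. Unless they coincide, the difference of their densities is therefore nonpositive on a bounded interval $[w_1,w_2]$ and nonnegative outside it. Integrating against $(w^2-w_1^2)(w^2-w_2^2)$ gives $m_4\ge3$. Hence $m_4-2-p/n\asymp1$.

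**A tilted PO.** Let $e=\beta/\|\beta\|$, $\gamma(v)=e^Tv$ and $\zeta(v)=(a,\gamma)$. For $\theta\in[0,\infty)\times\mathbb R$, define
$$\ell_\theta(\zeta)=\theta_1a-\theta_2\gamma,\qquad q(\zeta)=\tfrac12(Ha^2+\gamma^2),\qquad \zeta_\theta=(-\theta_1/H,\theta_2).$$
Then $q(\zeta)+\ell_\theta(\zeta)=q(\zeta-\zeta_\theta)-q(\zeta_\theta)$. Consider
$$\Phi(\theta)=\inf_v\ \big[m_1(\|\Gamma v+\boldsymbol\xi\|_\infty-\epsilon_c)+\ell_\theta(\zeta(v))\big].\tag{15}$$
At $\theta=0$ this is Chebyshev regression, and $\Phi(0)=m_1(\hat\epsilon-\epsilon_c)$. The bounded version of (15) has
$$F=u^T\boldsymbol\xi-m_1\epsilon_c+\ell_\theta(\zeta(v)),\qquad \mathcal U=\{\|u\|_1\le m_1,\ \|u\|\le2s\}.$$
We claim that, for $|\theta|\le\nu\le c$, its saddle points satisfy
$$\mathbb E\big[|\zeta(\hat v)-\zeta_\theta|^2+\nu\,b(\hat u)^2\big]\lesssim\frac1{p\nu}+\nu|\theta|^2 .\tag{16}$$

**Expansion of the AO.** Write $h=h_1e+h_\perp$, $a_0=-\theta_1/H$ and $\mathbf Z'=\mathbf Z+a_0g$. For a small constant $c_3$, let $N=\#\{i:|Z_i'|>\epsilon_c-c_3\}/p$.

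We first check that $\mathbb EN\lesssim1$. The function $\bar F(t)=\frac np\mathbb P(|Z_1'|>t)$ is log-concave on $[0,\infty)$. The bounds on $\mathbb EQ_j$ give
$$\bar F(\epsilon_c)\lesssim1,\qquad \tfrac np\mathbb E|\psi(Z_1')|\gtrsim1,\qquad \tfrac np\mathbb E\psi(Z_1')^2\lesssim1 .$$
By Cauchy–Schwarz, $\bar F(\epsilon_c+c_3)\gtrsim1$. Hence $\mathbb EN\le\bar F(\epsilon_c)^2/\bar F(\epsilon_c+c_3)\lesssim1$.

Redefine $\Delta$ as the sum of the two $Q_j$ integrals, of $s|h_1|$ and $|s\|h_\perp\|-1|$, and of the absolute deviations of $\|\boldsymbol\psi\|^2/p$, $\|\boldsymbol\psi\|_1/p$, $g^T\boldsymbol\psi/p$ and $N$. Again $\mathbb E\Delta^2\lesssim1/p$, and we work on $\{\Delta\le c\}$.

The function $D(a)=s\|\psi(\mathbf Z+ag)\|$ is convex. It satisfies $D(0)=1+O(\Delta)$, $(D^2)'(0)=2+O(\Delta)$ and $(D^2)''=2Q_2$. Thus, for small $|a|$,
$$D(a)=D(0)+a+\tfrac H2a^2+O(|a|\Delta+|a|^3),\qquad \|\psi(\mathbf Z+ag)\|_1/p=m_1+O(\Delta+|a|).\tag{17}$$
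Moreover,
$$h^Tv\le\|h_\perp\|\sqrt{(1+a)^2-\gamma^2}+h_1\gamma,\tag{18}$$
with equality when $v-\gamma e$ is aligned with $h_\perp$. Put $Y=D(0)-s\|h_\perp\|=O(\Delta)$. For small $|\zeta|$,
$$D(a)-s\,h^Tv\ge Y+q(\zeta)+O(|\zeta|\Delta+|\zeta|^3),\tag{19}$$
again with equality for aligned $v$.

**Lower bound.** Given $v\in\mathcal V$, let $a'$ be the projection of $a$ onto $[-c_4,c_4]$, where $c_4$ is small. Take $u$ to be the positive multiple of $\psi(\mathbf Z+a'g)$ with $\|u\|_1=m_1$. By (17), $|b|\lesssim\Delta+|a'|$, so $u\in\mathcal U$. Direct substitution gives
$$\mathcal A=(1+b)\big[D(a')+(a-a')D'(a')-s\,h^Tv\big]+\ell_\theta(\zeta).$$
If $|\zeta|\le c_4$, then (19) gives
$$\mathcal A-\nu b^2\ge Y-q(\zeta_\theta)+q(\zeta-\zeta_\theta)-O\big(\Delta^2+|\zeta|\Delta+|\zeta|^3+\nu|\zeta|^2\big).$$
Use $|\zeta|\le|\zeta-\zeta_\theta|+O(|\theta|)$ and $|\theta|\le\nu$. For small $c_4$ and $\nu$, we obtain
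$$\mathcal A-\nu b^2-c|\zeta-\zeta_\theta|^2\ge Y-q(\zeta_\theta)-O(\Delta^2/\nu+\nu|\theta|^2).\tag{20}$$

If $|\zeta|>c_4$, convexity and (17) give $D(a')+(a-a')D'(a')\ge1+a+c\,a'^2-O(\Delta)$. By (18), $s\,h^Tv\le1+a-\gamma^2/4+O(\Delta)$. The bracket is thus at least $c\,c_4^2-O(\Delta)$. So (20) also holds in this case, with a smaller $c$, once $\Delta$ and $\nu$ are small relative to $c_4^2$.

**Upper bound.** Take the aligned $v$ with $\zeta(v)=\zeta_\theta$, so that $a=a_0$. For $u\in\mathcal U$ and $|\eta|\le c_3$,
$$u^T\mathbf Z'-m_1\epsilon_c\le\|u\|\,\big\|(|\mathbf Z'|-\epsilon_c-\eta)_+\big\|+m_1\eta .$$
The inequality $(t-\eta)_+^2\le t_+^2-2\eta t_++\eta^2\mathbf 1_{\{t>-c_3\}}$ and (17) give
$$s\big\|(|\mathbf Z'|-\epsilon_c-\eta)_+\big\|\le D(a_0)-m_1\eta+O\big(\eta^2+|\eta|(\Delta+|\theta|)\big).$$
Using equality in (19), we find
$$\mathcal A\le Y-q(\zeta_\theta)-m_1\eta b+O\big((|b|+|\theta|)(\Delta+|\theta|^2)+\eta^2+|\eta|(\Delta+|\theta|)\big).$$
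The choice $\eta=2\nu b/m_1$ and Young's inequality yield
$$\mathcal A+\nu b^2\le Y-q(\zeta_\theta)+O(\Delta^2/\nu+\nu|\theta|^2).\tag{21}$$
Lemma 2, applied with (20) and (21), proves (16).

We use (16) for the saddle point that maximizes $|\zeta(\hat v)-\zeta_\theta|$. If this distance is below $1/2$ and $b(\hat u)<1$, the added norm constraints are slack. By convexity, the bounded problem and (15) then have the same value and the same minimizers.

**Proof of (i).** Take $\theta=0$ and $\nu$ constant in (16), and conclude as in Appendix C.

**Proof of (ii).** For the same choice, (16) shows that the variables in the proof of Lemma 2 satisfy $\sqrt p\,\Phi_\pm=\sqrt p\,\Phi(0)+g_0+o_P(1)$. By the two dominations, $\sqrt p\,\Phi(0)+g_0$ has the same limit laws as $\sqrt p\,Y=\|\boldsymbol\psi\|-\|h_\perp\|$.

Log-concavity gives $n\mathbb E\psi^8\lesssim p$. By Lyapunov's theorem, $\sqrt p\,Y$ is asymptotically centered normal with variance $(m_4-p/n)/4+1/2$. Since $g_0$ is independent of $\Phi(0)$, dividing characteristic functions leaves the variance $(m_4-2-p/n)/4$.

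**Proof of (iii).** Fix $\vartheta\in[0,\infty)\times\mathbb R$. Take $\theta=p^{-1/4}\vartheta$ and $\nu=(1+|\vartheta|)p^{-1/4}$, and write $\tilde\zeta=(\tilde a,\tilde\gamma)=p^{1/4}\zeta$. By (16), with probability tending to one, (15) has a minimizer $v_\theta$, and $\tilde\zeta(v_\theta)=\zeta_\vartheta+o_P(1)$.

The function $\Phi$ is concave, with supergradient $(a(v_\theta),-\gamma(v_\theta))$. Upper and lower Riemann sums along $[0,\theta]$ therefore give
$$\sqrt p\,\big(\Phi(\theta)-\Phi(0)\big)=-q(\zeta_\vartheta)+o_P(1).$$
Consequently, uniformly in $v$,
$$m_1\sqrt p\,\big(\|\Gamma v+\boldsymbol\xi\|_\infty-\hat\epsilon\big)\ge-q(\zeta_\vartheta)-\ell_\vartheta(\tilde\zeta(v))+o_P(1).\tag{22}$$
At $v=v_\theta$, the left side equals $q(\zeta_\vartheta)+o_P(1)$.

On the event $\epsilon\ge\hat\epsilon$, set $r^2=2m_1\sqrt p\,(\epsilon-\hat\epsilon)$. By (ii), $r=O_P(1)$. The H-SVR minimizes
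$$\tilde a-\|\beta\|\tilde\gamma+\tfrac12p^{-1/4}\tilde a^2$$
over the feasible $v$. At its solution, (22) bounds $\tilde a_-$ and $|\tilde\gamma|$ by $O_P(1)$. Comparison with the feasible Chebyshev point then bounds $\tilde a_+$.

Now let $\vartheta$ range over a fine finite net of a large half-disc. By (22), the solution lies within $o_P(1)$ of the set
$$\{H\tilde a_-^2+\tilde\gamma^2\le r^2\}.$$
Conversely, every point of this set with $\tilde a\le0$ is approximated by a feasible $v_\theta$, where we use $\theta=0$ if $r$ is small. On this set, $\tilde a-\|\beta\|\tilde\gamma$ has a unique minimizer, whose first coordinate is $-r/\sqrt{H+H^2\|\beta\|^2}$. By compactness, the solution has this value of $\tilde a$ up to $o_P(1)$. Since $\mathcal R(\hat w)=(1+a)^2$, part (iii) follows. ∎

## Appendix E. Proof of Theorem 4

**(i)** Let $(R,\lambda)$ solve (2) for $(n,\epsilon)$. Keep $\lambda$ fixed, and hence $A$, $d$ and $T$. For $R'\in(0,R]$, let $Z'=\sqrt{R'}G+\xi$.

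The probability $\mathbb P(\epsilon'<|Z'|<\epsilon'+T)$ decreases strictly to zero in $\epsilon'$. By Anderson's inequality, its value at $\epsilon'=0$ is at least $\mathbb P(|Z|<T)\ge d/n>d/n'$. So it equals $d/n'$ at a unique $\epsilon'(R')$, which is continuous in $R'$.

At $R'=R$ we have $\epsilon'>\epsilon$, so $m$ is strictly smaller by Lemma 3(a). The right side of the second equation in (2) is then below $R'$. For small $R'$ it is above $R'$, because the bias term is positive. The intermediate value theorem gives a solution with $R'<R$.

**(ii)** With $\alpha=d/p$, the second equation in (2) reads $R=(1-\alpha)^2\|\beta\|^2+\alpha m$. For $\epsilon=0$ and $n<p$, it gives $\alpha=n/p$ and
$$R=(1-\alpha)\|\beta\|^2+\frac{\alpha}{1-\alpha}\mathbb E\xi^2 .$$
This is below $\|\beta\|^2$ for small $\alpha$.

Suppose now that $R\le\|\beta\|^2$ along a sequence with $n/p\to\infty$. The same equation forces $m\le2\|\beta\|^2$. Also $\epsilon\to\infty$, since $\mathbb P(|Z|>\epsilon)\le p/n$. Splitting on the event $\sqrt R|G|\le\sqrt t$ shows that $\mathbb P(|Z|>t)\sim\mathbb P(|\xi|>t)$ as $t\to\infty$, uniformly in $R\le\|\beta\|^2$. So for every $L>0$,
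$$m\ge L^2\,\frac{\mathbb P(|Z|>\epsilon+L)}{\mathbb P(|Z|>\epsilon)}\longrightarrow L^2,$$
a contradiction. ∎

## Appendix F. Technical lemmas

*Proof of Lemma 1.* Following the idea of [6], [18], we identify (2) with the optimality conditions of a convex program. Let $\ell(t)=(C/p)(|t|-\epsilon)_+$, read as a constraint if $C=\infty$. Over $r\in\mathbb R$, $v=v(h)\in L^2$ and $z=z(G,\xi)\in L^2$, minimize
$$\tfrac12\mathbb E\|\beta-\Sigma^{-1/2}v\|^2+n\,\mathbb E\ell(\xi+z)$$
subject to
$$\|v\|_{L^2}\le r,\qquad \sqrt n\,\|rG-z\|_{L^2}\le\mathbb Eh^Tv .$$
On a sublevel set, $v$ and $rG-z$ are bounded in $L^2$ and $z$ is bounded in $L^1$. So $r$ is bounded, and a minimizer exists by weak compactness.

Slater's condition holds. For $C<\infty$, take $v=h$, $r=2\sqrt p$ and $z=rG$. For $C=\infty$ and $n/p<\delta_\star$, choose $r>0$ with $n\mathbb E\psi(rG+\xi)^2<pr^2$. Then take $z=rG-\psi(rG+\xi)$ and $v$ slightly shorter than $rh/\sqrt p$. Let $\alpha_1,\alpha_2\ge0$ be the multipliers of the two constraints.

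We first show that $\alpha_2>0$. Otherwise $\alpha_1=0$ and $v=\Sigma^{1/2}\beta$, so $z=rG$ with $r>0$. This $z$ does not minimize $\mathbb E\ell(\xi+z)$, a contradiction.

Next we show that $v\neq0$. Otherwise, by Jensen's inequality, $(r,v,z)=0$ is optimal. Optimality in $v$ gives $\alpha_1\ge\|\Sigma^{-1/2}\beta+\alpha_2h\|_{L^2}>\alpha_2\sqrt p$. For $C=\infty$, the Slater pair $(r,z)$ then lowers the Lagrangian. For $C<\infty$, so does $(r,rG)$ with small $r>0$, because $\mathbb P(|\xi|=\epsilon)=0$. Both are contradictions.

Stationarity in $v$ now gives $\mathbb Eh^Tv>0$. Put $\tau=\mathbb Eh^Tv/\alpha_2$. Stationarity in $z$ and $r$ gives
$$rG-z=\psi(rG+\xi)\ \text{ with }T=C\tau/p,\qquad \alpha_1=rn\,\mathbb E\psi'/\tau>0 .$$
With $\lambda=r/\alpha_1$, stationarity in $v$ reads $v=(I-A)\Sigma^{1/2}\beta+\lambda\alpha_2Ah$. Hence $\tau=\lambda d$ and $n\mathbb E\psi'=d$. The two tight constraints give the second equation of (2), with $R=r^2$.

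Conversely, a solution of (2) defines an optimal point through these formulas. The optimal $v$ is unique by strict convexity. It determines $R=\|v\|_{L^2}^2$, and it determines $\lambda$ through $\mathbb Ev$. Finally, $\sqrt{n\mathbb E\psi^2}=\mathbb Eh^Tv<\sqrt{pR}$, so for $C=\infty$ a solution forces $n/p<\delta_\star$. ∎

The last lemma uses the following standard facts about log-concavity; see [19] for a survey.

- Convolutions and survival functions of log-concave densities are log-concave.
- The $j$-th moment of a nonnegative log-concave variable is at most a constant $M_j$ times the $j$-th power of its median.
- An even log-concave density $f_\xi$ of variance $\sigma^2$ is at least $cf_\xi(0)$ on $[-c\sigma,c\sigma]$.
- A density of the form $e^{-x^2/2}$ times a log-concave function is 1-sub-Gaussian about its mean.

**Lemma 3.** *Let the noise be log-concave, $R=1$, $\epsilon\ge0$ and $T\in(0,\infty]$. Set $d=n\mathbb E\psi'(Z)$ and $m=\mathbb E\psi(Z)^2/\mathbb E\psi'(Z)$. Let $f$ be the density of $Z$, and let $\Lambda(z)=-f'(z)/f(z)=\mathbb E[G\mid Z=z]$.*

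*(a) We have $0\le\Lambda'\le1$ and $\Lambda(\epsilon)^2\le2/m$. For fixed $T$, the quantity $m$ is strictly decreasing in $\epsilon$.*

*(b) Condition (3) holds with $K=\chi^M$.*

*Proof.* (a) Log-concavity gives $\Lambda'\ge0$, and differentiation gives $\Lambda'(z)=1-\operatorname{Var}(G\mid Z=z)\le1$. Being analytic and nonconstant, $\Lambda$ is strictly increasing. Now
$$m=\frac{\int_0^\infty\min\{w,T\}^2f(\epsilon+w)\,dw}{\int_0^Tf(\epsilon+w)\,dw}.$$
The function $\min\{w,T\}^2-m\mathbf 1_{\{w<T\}}$ changes sign once, from negative to positive. So multiplying the weight in such a ratio by a strictly decreasing function strictly decreases the ratio.

For $\epsilon'>\epsilon$, the quotient $f(\epsilon'+w)/f(\epsilon+w)$ is strictly decreasing, which proves the monotonicity. With $\Lambda_0=\Lambda(\epsilon)$, the same principle bounds $m$ by the ratio for the weight $e^{-\Lambda_0w}$. That ratio is at most $2/\Lambda_0^2$.

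(b) Implicit constants are now powers of $\chi$. The bounds on $m$ are immediate, and $\Lambda_0\lesssim1$ by (a).

*Fourth moment.* Let $\pi=\mathbb P(|Z|>\epsilon)\ge d/n$, and let $w_1$ be the median of $|Z|-\epsilon$ given $|Z|>\epsilon$. Then $\mathbb E\psi^4\le M\pi\min\{w_1,T\}^4$ and $\mathbb E\psi^2\ge\frac\pi2\min\{w_1,T\}^2$. Hence $\frac nd\mathbb E\psi^4\le Mm^2$.

*Exponential moment.* By symmetry, we may also condition on $Z>0$. Then $W=Z-\epsilon$ has density proportional to $e^{-\kappa(w)}$ on $(0,T)$, where $\kappa(w)=\int_0^w\Lambda(\epsilon+t)\,dt$. Since $\Lambda'\le1$, we have $\Lambda(\epsilon+w)^2\le\Lambda_0^2+2\kappa(w)$. Convexity gives $\kappa(w)/2\ge\kappa(w/2)$. Therefore
$$\mathbb E_*e^{\Lambda(Z)^2/4}\le e^{\Lambda_0^2/4}\,\frac{\int_0^Te^{-\kappa/2}}{\int_0^Te^{-\kappa}}\le2e^{\Lambda_0^2/4}.$$
Given $Z$, the variable $G-\Lambda(Z)$ is 1-sub-Gaussian, so $\mathbb E_*e^{G^2/16}\le3e^{\Lambda_0^2/4}$. Jensen's inequality then gives $\mathbb E_*e^{G^2/K}\le4$ for $K\ge16(1+\Lambda_0^2)$.

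*The last condition in (3).* Put $w_0=\min\{T,1\}/(2+2\Lambda_0)$. The density of $W$ is nonincreasing and $\mathbb E_*W^2\le m$, so its value at zero is at least $\max\{1/T,c/\sqrt m\}$. On $[0,w_0]$ we have $\kappa\le1$. Thus on this interval the density is $\gtrsim1/w_0$, and $\varphi(w)\gtrsim w/w_0$.

Write $G=l+W$, where $l=\epsilon-\xi$, and set $\alpha(w)=\mathbb E[\,|l|\mid W=w]$ for $w\le w_0$. Then $\alpha(w)\le w+\Lambda(\epsilon+w)+1\lesssim1$.

For a lower bound, note that the conditional density of $l$ is proportional to $f_\xi(\epsilon-l)e^{-(l+w)^2/2}$. Let $L=\min\{1,\epsilon+c\sigma\}\gtrsim1$. Suppose $|l|\le L/2\le l'\le L$. Then either $0\le\epsilon-l'\le\epsilon-l$ or $|\epsilon-l'|\le c\sigma$. In both cases $f_\xi(\epsilon-l')\ge cf_\xi(\epsilon-l)$. So the conditional density is at most $M/L$ on $[-L/2,L/2]$, and $\alpha(w)\ge cL$.

We have shown that $\alpha_0\le\alpha(w)\le\alpha_1$ for some $\alpha_0,\alpha_1\asymp1$. For any $k$,
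$$\mathbb E\big[\,|G-kW|\mid W=w\big]\ge\big|\alpha(w)-|1-k|\,w\big| .$$
If $|1-k|w_0\ge4\alpha_1$, the right side is at least $\alpha_1$ on $[w_0/2,w_0]$. Otherwise it is at least $\alpha_0/2$ on $[0,w_0\alpha_0/(8\alpha_1)]$. Integrating against $\varphi$ and the density of $W$ completes the proof. ∎
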